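\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\fp}{\mathfrak p}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\ph}{ph}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Complex phase retrieval by the randomized Kaczmarz method\\ without an initialization step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known guarantees for the randomized Kaczmarz method in complex phase retrieval require a starting point close to the signal. We remove this requirement. With $m\ge Cn$ sensing vectors drawn uniformly from the sphere of $\C^n$ and reused throughout, the unmodified method converges from any start that is independent of them and has the right order of magnitude. From a random start, linear convergence sets in after $(\frac4{3\pi-8}+o(1))\,n\log n$ iterations as $n,m/n\to\infty$, and no earlier. We also prove almost sure convergence from every nonzero start, including starts that depend on the data. This second result holds for a constant number of random unitary bases as well.
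\end{abstract}

\section{Introduction}
Suppose that a signal $z\in\C^n$ is observed through known vectors $a_1,\dots,a_m\in\C^n$ and the magnitudes
\[
y_i=|a_i^*z|,\qquad i=1,\dots,m .
\]
Can the randomized Kaczmarz method find $z$, up to a global phase, if it starts with no information about the direction of $z$ and has only $O(n)$ equations?

Wei \cite{Wei} proposed the method for this problem. For real signals, Tan and Vershynin \cite{TV1} and Jeong and G\"unt\"urk \cite{JG} proved local linear convergence with $m=O(n)$. Zhang and Yu \cite{ZY} treated complex signals with $m\ge Cn\log n$, for vectors uniform on the sphere and for unions of random unitary bases. For the sphere, Huang and Wang \cite{HW} reduced this to $m\ge Cn$, with contraction factor $1-0.03/n$ within distance $0.01\|z\|$ of the signal. Noisy measurements are studied in \cite{RFK}. All these results are local, and both \cite{ZY} and \cite{HW} ask whether the initialization can be dropped.

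The closest global result is \cite{TV2}, which concerns real signals and uses a new measurement at every step. Random starts have been analyzed for methods that use all the data in each iteration, including gradient descent \cite{CCFM}, alternating minimization \cite{Zh} and message passing \cite{CSX}. Stochastic methods with reused data are described in \cite{FW} over a bounded number of passes, which is too short for a random start to become correlated with $z$.

\subsection{Randomized Kaczmarz algorithm}
For a linear system, the method projects onto the solution set of a randomly chosen equation \cite{SV}. The same rule makes sense for the equations $|a_i^*x|=y_i$. It does not depend on the lengths of the $a_i$, so we normalize $\|a_i\|^2=n$. Let $\ph(w)=w/|w|$ and $\ph(0)=0$. With independent uniform indices $i_k\in\{1,\dots,m\}$, the iteration is
\begin{equation}\label{alg}
x_{k+1}=x_k+\tfrac1n\,r_{i_k}(x_k)\,a_{i_k},\qquad r_i(x)=y_i\ph(a_i^*x)-a_i^*x .
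\end{equation}
We use the two models of \cite{ZY}. In the \emph{spherical model} the $a_i$ are independent and uniform on the sphere. In the \emph{unitary model} the $a_i/\sqrt n$ are the columns of $m/n$ independent Haar unitary matrices.

\subsection{Contribution}
\begin{itemize}
\item In the spherical model we prove convergence from an uninformative start with $m=O(n)$, and we determine the number of iterations to leading order.
\item In both models with $m=O(n)$ we prove almost sure convergence from every nonzero start. Any constant correlation with $z$ leads to linear convergence within $O(n)$ iterations. The constant $0.03$ in the rate becomes $\frac12-\delta$, and the number of unitary bases drops from $C\log n$ to $C$.
\end{itemize}
The main difficulty is that a random start has correlation of order $n^{-1/2}$ with $z$, whereas uniform concentration controls the drift only up to a constant. We bound the error in the drift \emph{relative} to the correlation. To do so we integrate by parts in one sensing vector at a time, and cancel the effect on the trajectory using the few equations that the algorithm happens to use exactly once.

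Tracking the pair $(\|x_k\|^2,z^*x_k)$ follows \cite{TV2}, and the local supermartingale argument is that of \cite{TV1}. Extracting a smooth component from a transition law is Nummelin's splitting \cite{Nu}. Integration by parts on such a component comes from discrete Malliavin calculus \cite{BC,Rey}.

\subsection{Notation}
By scaling we assume $\|z\|=1$. Let $\dist(x)=\min_\phi\|x-e^{\ii\phi}z\|$ and $K=m/n$. We call the $a_i$ \emph{rows}, and write
\[
\alpha_i=z^*a_i,\quad b_i=a_i-\alpha_iz,\quad s_k=z^*x_k,\quad \xi_k=x_k-s_kz,\quad w_k=a_{i_k}^*x_k,\quad u_k=r_{i_k}(x_k).
\]
The average over rows is $\av$, the $L^p$ norm of a random variable is $\|\cdot\|_p$, and $\E_k$ is expectation given the past of step $k$. Constants $C,c$ may depend on the parameters $R$ and $s_*$ below, but never on $m$, $n$ or time.

\section{Main Result}
\begin{thm}\label{main}
For $0<\delta<1/4$ and $R\ge2$ there is $C_0$ such that the following holds whenever $n\ge C_0$ and $m\ge C_0n$.

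(a) In the spherical model, let $z$ and $x_0$ be independent of the rows, with $R^{-1}\le\|x_0\|\le R$. Put
\[
t_0=\frac8{3\pi-8}\,\log_+\frac1{|z^*x_0|+n^{-1/2}}\ \le\ \frac4{3\pi-8}\log n,\qquad k_0=\big\lceil((1+\delta)t_0+C_0)n\big\rceil .
\]
With probability at least $1-\delta$,
\begin{equation}\label{rate}
\dist(x_k)^2\le\Big(1-\frac{1/2-\delta}n\Big)^{k-k_0}\qquad\text{for all }k\ge k_0,
\end{equation}
and $|z^*x_k|\le\delta$ for all $k<((1-\delta)t_0-C_0)n$.

(b) In either model, with probability at least $1-e^{-m/C_0}$ the rows have the following two properties, simultaneously for all unit $z$ and all $x_0$.
\begin{enumerate}
\item[(i)] If $\|x_0\|\le R$ and $|z^*x_0|\ge1/R$, then \eqref{rate} holds with $k_0=\lceil C_0n\rceil$, with probability at least $1-\delta$ over the indices.
\item[(ii)] If $x_0\ne0$ and no $y_i$ is zero, then $\limsup_k\dist(x_k)^{2/k}\le1-(\frac12-\delta)/n$ almost surely.
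\end{enumerate}
\end{thm}

Thus $O(n\log(n/\varepsilon))$ iterations give accuracy $\varepsilon$ in the spherical model, even if $x_0$ is orthogonal to $z$.

The proof has three steps. Theorem~\ref{det} derives the properties in (b) from a deterministic condition. Theorem~\ref{models} verifies the condition in both models. Theorem~\ref{escape} finds the time at which $|s_k|$ reaches a small constant $s_*$. The third step is the longest, and its estimates are proved in Sections~\ref{sec:ibp}--\ref{sec:drift}.

\begin{proof}[Proof of Theorem~\ref{main}]
Theorems~\ref{det} and~\ref{models} give (b). For (a), condition on $z,x_0$ and apply Theorem~\ref{escape} with $\delta/3$ in place of $\delta$ and with $s_*\le\delta$. At the first time when $|s_k|\ge s_*$, apply (b)(i) with parameters $\delta/3$ and $\max(2R,1/s_*)$. This is allowed because (b) is uniform in the starting point and the later indices are independent of the past.
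\end{proof}

\section{Step 1: Convergence under a deterministic condition}
Let $a$ be a standard complex Gaussian vector, so that $\E aa^*=I$. We say that the rows satisfy $(D_\varepsilon)$ if, for all $v_1,v_2,v_3$ in the unit ball, the empirical law of $(a_i^*v_1,a_i^*v_2,a_i^*v_3)$ is within quadratic Wasserstein distance $\varepsilon$ of the law of $(a^*v_1,a^*v_2,a^*v_3)$.

\begin{thm}\label{det}
For $\delta,R$ there are $\varepsilon$ and $C_0$ such that $(D_\varepsilon)$ and $n\ge C_0$ imply (i) and (ii) of Theorem~\ref{main}(b).
\end{thm}

The Gaussian laws above form a compact family. Hence, as $\varepsilon\to0$, the row average of a continuous function of at most quadratic growth converges to its Gaussian mean, uniformly in $v_1,v_2,v_3$. Discontinuities on sets that are null for all the limit laws are allowed. We call this the \emph{law of large numbers}. In particular $\|\av a_ia_i^*\|\le2$, and uniformly for $c\le\|x\|\le C$,
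\begin{equation}\label{lln}
\|g(x)-\bar g(x)\|\to0,\qquad g(x)=\av r_i(x)a_i,\qquad \bar g(x)=\E\big[|a^*z|\ph(a^*x)a\big]-x .
\end{equation}

To compute $\bar g$, write $x=sz+\xi$ with $\xi\perp z$, and let $\theta=|s|^2/\|x\|^2$. The classical formula for correlated Rayleigh variables is
\[
\E|a^*z||a^*x|=\|x\|F(\theta),\qquad F(\theta)=\tfrac\pi4\,{}_2F_1(-\tfrac12,-\tfrac12;1;\theta)=\sum_jf_j\theta^j .
\]
The gradient of this function is $\bar g(x)+x$. With $G=F+2(1-\theta)F'$ we obtain
\begin{equation}\label{gbar}
\bar g(x)=\lambda(x)sz-\kappa(x)\xi,\qquad \lambda(x)=\frac{G(\theta)}{\|x\|}-1,\qquad \kappa(x)=1-\frac{F(\theta)-2\theta F'(\theta)}{\|x\|}.
\end{equation}
The coefficient of $\theta^j$ in $G$ is $-3f_j(2j-1)/(2j+2)$, and $0<f_j=O(j^{-3})$. So $G$ is Lipschitz and decreases strictly from $G(0)=3\pi/8$ to $G(1)=1$.

\begin{proof}[Proof of Theorem~\ref{det}]
\emph{Near the signal.} Choose the phase of $z$ so that $z^*x\ge0$, and put $h=x-z$. A step with row $i$ produces $x^+$ with
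\begin{equation}\label{onestep}
n\big(\|x^+-z\|^2-\|h\|^2\big)=y_i^2\,|\ph(a_i^*x)-\ph(a_i^*z)|^2-|a_i^*h|^2 .
\end{equation}
The right side is at most $3|a_i^*h|^2$. If $|a_i^*h|\le\eta y_i$ with $\eta$ small, it equals $-(\re\overline{\ph(a_i^*z)}a_i^*h)^2+O(\eta)|a_i^*h|^2$. The Gaussian mean of this square is at least $\|h\|^2/2$, because $z^*h$ is real. By the law of large numbers for $z$ and $h/\|h\|$, the remaining rows contribute an arbitrarily small multiple of $\|h\|^2$ once $\|h\|$ and $\varepsilon$ are small. So there is $d_0\in(0,1)$ such that
\[
\E\dist(x^+)^2\le\beta\dist(x)^2\quad\text{if }\dist(x)\le d_0,\qquad\beta=1-(\tfrac12-\delta)/n .
\]
Apply the maximal inequality to the supermartingale $\beta^{-k}\dist(x_k)^2$, stopped when it exceeds $d_0^2$. A start with $\dist^2\le\delta d_0^2/2$ then gives \eqref{rate} with $k_0=0$, with probability at least $1-\delta/2$.

\emph{Property (i).} We have
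\begin{equation}\label{norm}
n\big(\|x_{k+1}\|^2-\|x_k\|^2\big)=y_{i_k}^2|\ph(w_k)|^2-|w_k|^2,\qquad n(s_{k+1}-s_k)=\alpha_{i_k}u_k .
\end{equation}
While the iterates stay bounded, the martingale parts of $\|x_k\|^2$ and $s_k$ over $O(n)$ steps have variance $O(n^{-1}\sup_{\|v\|=1}\av|a_i^*v|^4)$. This tends to zero as $\varepsilon\to0$ and $n\to\infty$, because for every $H$
\[
\av|a_i^*v|^4\le2H^2+n\av|a_i^*v|^21_{|a_i^*v|>H}.
\]
By \eqref{lln}, Doob's inequality and Gronwall's inequality, $(\|x_k\|^2,s_k)$ follows on bounded intervals of $t=k/n$ the solution of
\[
\dot N=1-N,\qquad \dot s=\big(N^{-1/2}G(|s|^2/N)-1\big)s .
\]
Here $N\to1$ exponentially and $G>1$ on $[0,1)$. So $|s|$ stays bounded below and tends to $1$, uniformly over the starts in (i). The local result therefore applies at time $\lceil C_0n\rceil$.

\emph{Property (ii).} No iterate is zero, since a step either does nothing or makes $|a_i^*x|=y_i>0$. By \eqref{norm}, $\|x_k\|^2$ has drift at most $-1/n$ outside the ball of radius $3$, so this ball is visited infinitely often.

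Let $x=\varrho\hat x$ with $\|\hat x\|=1$, $0\le\varrho\le5$, $z^*\hat x\ge0$ and $\|x-z\|\ge1/2$. For a Gaussian row, the right side of \eqref{onestep}, with $\ph(a^*\hat x)$ in place of $\ph(a^*x)$, is negative with positive probability. This is clear if $\hat x=z$, and otherwise it holds near $(a^*z,a^*\hat x)=(1,1/10)$. By compactness and the law of large numbers, some row decreases $\dist^2$ by at least $c/n$.

Hence at each visit to the ball there is probability at least $m^{-Cn}$ of reaching $\dist\le1/2$ within $Cn$ steps, after which (i) applies. L\'evy's zero--one law gives (ii).
\end{proof}

\section{Step 2: The spherical model and the unitary model}
\begin{thm}\label{models}
For $\varepsilon>0$ there is $C$ such that, in either model with $n\ge C$ and $m\ge Cn$, condition $(D_\varepsilon)$ holds with probability at least $1-e^{-m/C}$.
\end{thm}
\begin{proof}
Let $A$ have rows $a_i^*$. In both models, a function of $A$ that is $1$-Lipschitz for the Frobenius norm exceeds its mean by $u$ with probability at most $e^{-cu^2}$. This follows by tensorizing the logarithmic Sobolev inequalities for the sphere and the unitary group \cite[Chapter 5]{Me}.

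For fixed $v_1,v_2,v_3$, the Wasserstein distance in $(D_\varepsilon)$ is $\sqrt{3/m}$-Lipschitz in $A$. Its mean tends to zero uniformly as $n\to\infty$. Indeed, on a fixed three-dimensional subspace, $A$ is obtained from a Gaussian matrix by rescaling rows or by orthogonalizing three columns in each basis, and this changes it by $o(m)$ in mean squared Frobenius norm.

A union bound now shows that the distance is at most $\varepsilon/2$ for all triples from an $\varepsilon/20$-net of the ball, of which there are at most $(C/\varepsilon)^{6n}$. For small $\varepsilon$ this implies $\|A\|\le2\sqrt m$, and the bound extends from the net to the ball.
\end{proof}

\section{Step 3: Growth of the correlation}
From now on the model is spherical, and $z,x_0$ are deterministic and as in Theorem~\ref{main}(a). Put $\tau_j=\min\{k:|s_k|\ge js_*\}$.

\begin{thm}\label{escape}
Given $\delta,R$ and a sufficiently small $s_*>0$, there is $C_0$ such that for $n\ge C_0$ and $m\ge C_0n$, with probability at least $1-\delta$,
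\[
(1-\delta)t_0-C_0\le\tau_1/n\le(1+\delta)t_0+C_0,\qquad\|x_{\tau_1}\|\le2R .
\]
\end{thm}

We may assume $|s_0|<s_*$. It suffices to bound the failure probability by $\delta/2+o(1)$ along any sequence with $n,K\to\infty$. The symbol $o(1)$ refers to such a sequence and is uniform in time.

Only the first $T_*=\lfloor10n\log n\rfloor$ steps matter, which permits two reductions. First, if $m\ge n^3$ then no index repeats with probability $1-o(1)$, so we may assume $m\le n^3$. Second, we replace $\ph(w)$ in $r_i$ by the Lipschitz function $w/\max(|w|,\epsilon)$, with $\epsilon\le1/n$ so small that the trajectory is unchanged with probability $1-o(1)$. No estimate will depend on $\epsilon$.

An event holds \emph{with overwhelming probability} (w.o.p.) if its failure probability is $O(n^{-A})$ for every $A$. The following hold w.o.p., by Theorem~\ref{models} and elementary tail bounds.
\begin{itemize}
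\item Condition $(D_{o(1)})$ holds for all rows together and for each of two fixed halves.
\item $y_j$, $|a_j^*x_0|$ and $|a_j^*a_l|/\sqrt n$ are at most $\log n$ for $j\ne l$. So any $n^{0.3}$ rows have Gram matrix $n(I+o(1))$.
\item No row is used more than $\log^2n$ times.
\end{itemize}
For a time $T\le T_*$ we write
\[
t=T/n,\qquad\fp=c_0e^{-4t/K},\qquad L=(2+t)/\fp ,
\]
where the small constant $c_0$ is fixed in Section~\ref{sec:ibp}. Then $L=n^{o(1)}$, and $L^C=O(e^{t/200})$ for each fixed $C$.

Theorem~\ref{escape} rests on three lemmas.

\begin{lemma}[Regularity of the path]\label{path}
W.o.p., for all $k\le k'\le\min(\tau_5,T_*)$ with $k'-k\le n$:

(a) $\|x_k\|^2=1+(\|x_0\|^2-1)e^{-k/n}+o(1)$ and $\max_j|a_j^*x_k|=o(\sqrt n)$.

(b) $\|x_{k'}-x_k\|^2\le C(k'-k)/n+o(1)$. The last term can be dropped if $k'-k\ge n^{0.1}$ and $|w_j|\le2n^{0.01}$ for $k\le j<k'$.

(c) $\sum_{j<k}|u_j|^2\le C(n+k)$.
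\end{lemma}

\begin{lemma}[Moments of the residuals]\label{mom}
For each fixed $p$ and all $T\le T_*$, $\ \E\,1_{T<\tau_3}|w_T|^p\le\exp(L^{C_p})$.
\end{lemma}

We use Lemma~\ref{mom} through interpolation. Let $X$ be either of the arrays $(r_i(x_T))_{i\le m}$ and $(u_k)_{k<T}$, and let $|X|_p$ be its $L^p$ norm for normalized counting measure. For $t\ge1$, Lemma~\ref{path} gives $|X|_2\le C$, hence $|X|_{2+\vartheta}\le C(1+|X|_8)^\vartheta$. For $t\le1$, $L$ is bounded. So for a large constant $C_1$,
\begin{equation}\label{interp}
\big\|1_{T<\tau_3}|X|_{2+\vartheta}\big\|_8\le C,\qquad\vartheta=L^{-C_1}.
\end{equation}
By H\"older's inequality, a weight whose $L^p$ norms grow polynomially in $p$ then costs only a power of $L$. For example,
\begin{equation}\label{var}
\E\,1_{T<\tau_3}\av y_i^2|r_i(x_T)|^2\le L^C .
\end{equation}

The third lemma is the central one. Put $\iota=1/100$ and $E_k=z^*(g(x_k)-\bar g(x_k))$. For a complex sequence $\tilde s$ define
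\[
[\tilde s]_T^2=e^{\iota t}|\tilde s_0|^2+\frac1n\sum_{j<T}e^{\iota(T-j)/n}\big(|\tilde s_j|^2+n^2|\tilde s_{j+1}-\tilde s_j|^2\big).
\]
Let $\mathcal G(T,\rho,\sigma)$ be the event that $T<\tau_1$ and that some sequence $\tilde s$ satisfies $[\tilde s]_T\le\sigma$, $\tilde s_T=s_T$ and $\max_{k\le T}|\tilde s_k-s_k|\le\rho$.

\begin{lemma}[Relative error of the drift]\label{drift}
There is $\varepsilon_n=o(1)$ such that for all $T\le T_*$ and $n^{-1/2}\le\rho\le\sigma$,
\[
\big\|1_{\mathcal G(T,\rho,\sigma)}(|E_T|-\varepsilon_n\sigma)_+\big\|_2\le\varepsilon_nL^C\rho .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{escape}]
Write $t=k/n$, $\lambda_k=\lambda(x_k)$ and $\rho_*=|s_0|+n^{-1/2}$. For $k<\tau_1$,
\[
s_{k+1}=s_k+\tfrac1n(\lambda_ks_k+E_k)+N_{k+1}-N_k ,
\]
where $N$ is a martingale started at $0$ and stopped at $\tau_1$. By \eqref{var}, $\E|N_k|^2\le L^C/n$. Doob's inequality and a union bound over integer $t$ give $B=B(\delta)$ such that, with probability at least $1-\delta/4$,
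\[
2|N_k|\le\rho_k:=Be^{\iota t}\rho_*\qquad\text{for all }k\le T_* .
\]

\emph{A pathwise bound for $E_k$.} Let $W_k$ be the maximum of the variables in Lemma~\ref{drift} at time $k$, with $\rho=\rho_k$ and $\sigma=2^j\rho_k$, over $0\le j\le C_2(1+t)$. Then $\|W_k\|_2\le o(1)e^{2\iota t}\rho_*$. So $\frac1n\sum_ke^{-5\iota t}W_k^2=o(\rho_*^2)$ with probability $1-o(1)$.

Put $\tilde s=s-N$. At time $k$, use the sequence $(\tilde s_j+N_k)_{j\le k}$ in the definition of $\mathcal G$. Its norm is at most $[\tilde s]_k+Ce^{\iota t}\rho_k$. As long as this quantity is at most $2^{C_2(1+t)-1}\rho_k$, we get
\begin{gather*}
|E_k|\le o(1)\big([\tilde s]_k+e^{\iota t}\rho_k\big)+W_k,\\
[\tilde s]_{k+1}^2\le e^{2\iota/n}[\tilde s]_k^2+\tfrac Cn\big(|s_k|^2+e^{2\iota t}\rho_k^2+W_k^2\big).
\end{gather*}
Since $|s_k|\le C[\tilde s]_k+\rho_k$, Gronwall's inequality gives $[\tilde s]_k\le Ce^{Ct}\rho_k$. So the proviso never fails if $C_2$ is large. Summing the second inequality and substituting into the first,
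\begin{equation}\label{Ebound}
|E_k|\le o(1)\Big(\max_{j\le k}e^{3\iota(k-j)/n}|s_j|+e^{3\iota t}\rho_*\Big)+W_k .
\end{equation}

\emph{Upper bound on the growth.} Let $\lambda_*=3\pi/8-1>0.17$. By \eqref{gbar} and Lemma~\ref{path}(a), $\lambda_k=\lambda_*+O(e^{-t}+s_*^2)+o(1)$, with an implied constant depending only on $R$. Put $\Phi_k=\prod_{j<k}(1+\lambda_j/n)$ and $Z_k=s_k/\Phi_k$. Then $\Phi_k/\Phi_j\ge ce^{0.15(k-j)/n}$.

Use \eqref{Ebound} and sum the martingale term by parts. For an integer $l$ and $ln\le k\le\min((l+1)n,\tau_1,T_*)$,
\begin{equation}\label{Z}
|Z_k-Z_{ln}|\le o(1)\max_{j\le k}e^{-(k-j)/(10n)}|Z_j|+CBe^{-l/10}\rho_* .
\end{equation}
In particular $|Z_k|\le CBe^{o(1)t}\rho_*$.

\emph{Lower bound on the growth.} Fix an integer $t_1$. If $\tau_1>t_1n$, then \eqref{Ebound} gives
\[
Z_{t_1n}=s_0+\sum_{k<t_1n}(N_{k+1}-N_k)/\Phi_{k+1}+o(\rho_*).
\]
We claim that $|Z_{t_1n}|\ge b\rho_*$ outside an event of probability $\delta/4+o(1)$, where $b>0$ does not depend on $t_1$. We may pass to a subsequence. If $\sqrt n|s_0|\to\infty$, the claim is clear.

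Suppose instead that $\sqrt n|s_0|$ is bounded and $\|x_0\|$ converges. By \eqref{lln}, $s_k\to0$ in probability uniformly on $[0,t_1n]$, so $\|x_k\|$ and $\Phi_k$ have deterministic limits. The law of large numbers, with Lemma~\ref{mom} for truncation, shows that $n^2\E_k(\re(N_{k+1}-N_k))^2$ converges to $\frac12\E\,y^2(y-|w|)^2>0$. Here $y$ and $|w|$ are independent Rayleigh variables with second moments $1$ and $\lim\|x_k\|^2$. Lemma~\ref{mom} also gives Lindeberg's condition. By the martingale central limit theorem, $\sqrt n$ times the real part of the sum has a Gaussian limit. Its variance is at least that for $t_1=1$, which proves the claim.

Fix $\eta\in(0,1/100)$ and take $t_1$ so large that $CBe^{-t_1/10}\le\eta b/2$. Induction on $l\ge t_1$ in \eqref{Z} gives $|Z_k-Z_{ln}|\le\eta|Z_{ln}|$. Indeed, under the induction hypothesis the last term of \eqref{Z} is at most $\eta|Z_{ln}|/2$, and the maximum is $O(B/b)|Z_{ln}|$. Hence $|Z_k|\ge b\rho_*(1-\eta)^{t+1}$ for $t_1n\le k\le\min(\tau_1,T_*)$.

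Thus $\log(|s_k|/\rho_*)$ is at most $(\lambda_*+O(\eta+s_*^2))t+O(1)$ up to time $\min(\tau_1,T_*)$, and at least $(\lambda_*-O(\eta+s_*^2))t-O(1)$ from time $t_1n$ on. Since $t_0=\lambda_*^{-1}\log_+(1/\rho_*)<3\log n$, the bounds on $\tau_1$ follow for small $\eta$ and $s_*$. Lemma~\ref{path}(a) bounds $\|x_{\tau_1}\|$.
\end{proof}

\subsection{Proof of Lemma~\ref{path}}
We use Freedman's inequality \cite{Fr} and its Hilbert space version \cite{Pi} in the following form. A martingale with increments at most $\varsigma$ and total conditional variance at most $V^2$ stays below $(V+\varsigma)\log^2n$ w.o.p. Suppose its differences $U_k$ also satisfy $\sum_k\sup_{\|e\|=1}\E_k|e^*U_k|^2\le\varsigma^2$. Applying the scalar inequality to the diagonal and cross terms of the square gives, w.o.p.,
\begin{equation}\label{hilb}
\Big|\,\big\|\textstyle\sum_kU_k\big\|^2-\sum_k\E_k\|U_k\|^2\Big|\le\varsigma(V+\varsigma)\log^5n .
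\end{equation}

\begin{proof}[Proof of Lemma~\ref{path}]
Stop the process if the first claim of (a) fails by a small constant. Until then $|\kappa(x_k)|\le C$, and $\kappa(x_k)\ge1/10$ for $k\ge Cn$, because $1-\pi/4>1/5$. The vectors $\beta_k=g(x_k)-\bar g(x_k)$ have norm $o(1)$.

Fix a row $j$. At time $0$, and just after each use of this row, $|a_j^*x|\le\log n$. The steps with $i_k\ne j$ change $a_j^*x_k$ with drift
\[
\tfrac1n\big(-(\kappa(x_k)-1/K)\,a_j^*x_k+a_j^*\beta_k+O(\log n)\big).
\]
Their martingale part has increments $O(\log n)$ and variance $O(n^{-1}\log^2n)$ per step, so it is $n^{o(1)}$. Solving the recursion from the last use $k^-$ of row $j$ before $k$, with $k^-=-1$ if there is none, gives
\begin{equation}\label{spike}
|a_j^*x_k|\le n^{o(1)}+\frac Cn\sum_{k^-<l<k}e^{-(k-l)/(20n)}|a_j^*\beta_l| .
\end{equation}
This proves the second claim of (a).

Call a step large if $|w_k|>n^{0.4}$. Each step is large with conditional probability $O(n^{-0.8})$, so w.o.p.\ there are at most $n^{0.3}$ large steps. The rows they use are nearly orthogonal, and the intervals $(k^-,k)$ of one row are disjoint. So \eqref{spike} gives, in every window of $n$ steps,
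\[
\sum_j\Big(\sum_{k\text{ large},\ i_k=j}|w_k|\Big)^2\le n^{0.3+o(1)}+Cn\max_l\|\beta_l\|^2=o(n).
\]
The large steps of a window therefore contribute $o(1)$ to the changes of both $x_k$ and $\|x_k\|^2$.

Near-orthogonality also shows that at most $Cn^{0.2}$ rows have $|a_j^*x_k|>n^{0.4}$, and that they contribute $O(1/K)$ to $\av|a_j^*x_k|^2$. By \eqref{norm}, the other steps change $\|x_k\|^2$ with drift $(1-\|x_k\|^2+o(1))/n$ and increments $O(n^{-0.2})$. Freedman's inequality now gives (a), so the process is never stopped.

For (b), apply \eqref{hilb} to the centered sum of the steps with $|w_j|\le H$, where $H=n^{0.4}$ or $H=2n^{0.01}$. Here $\varsigma=CH/\sqrt n$ and $V^2=C(k'-k)/n$, and the drift is $O((k'-k)/n)$. Part (c) follows by summing \eqref{norm}.
\end{proof}

\section{An integration by parts formula}\label{sec:ibp}
\subsection{A smooth component of two fresh steps}
Let $\mathcal U=\{x:\ 1/(3R)<\|x\|<3R,\ |z^*x|<\|x\|/2\}$.

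\begin{lemma}\label{kernel}
There are a smooth $\Psi:\C^5\to[0,1]$ and a random variable $\zeta\in[-1,1]$ with the following properties for $x\in\mathcal U$. For independent uniform rows $a,a'$, the weight
\[
\Psi_x(a,a')=\Psi(z^*a,\ z^*a',\ a^*x,\ a'^*x,\ a'^*a/\sqrt n)
\]
has mean at least $c$. Draw $(a,a')$ with density proportional to $\Psi_x$, make the two corresponding steps from $x$, and multiply by $e^{\ii\zeta/n}$ with $\zeta$ independent. Both steps have $|w|\le2$, and the result $x^+$ has a density $\nu(x,x^+)$ of class $C^1$. The derivative $S$ of $\log\nu$ in any direction $(D,D+h)$ satisfies
\[
\E S=0,\qquad\|S\|_p\le Cp^3(\|D\|+n\|h\|)\quad(p\ge2).
\]
\end{lemma}
\begin{proof}
Let $\Psi$ and the density of $\zeta$ be narrow bumps of shape $\exp(-1/(1-|\cdot|^2))$, centered at $(2,2\ii,1,1,0)$ and at $0$. Their logarithmic derivatives have $L^p$ norms $O(p^2)$ under the corresponding laws.

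Write $x=sz+\xi$. The five arguments of $\Psi$ have density proportional to the $(n-4)$th power of the Gram determinant of $z,\ \xi/\|\xi\|,\ a/\sqrt n,\ a'/\sqrt n$. On compact sets this density converges, with its derivatives, to a nondegenerate Gaussian density, uniformly in the parameters $(s,\|x\|)$. In particular $\E\Psi_x\ge c$.

Put $\Delta=x^+-x$, and let $\Delta^\perp$ be its part orthogonal to $z$ and $x$. The vector
\[
Y=(nz^*\Delta,\ nx^*\Delta,\ n\|\Delta^\perp\|^2)\in\C^2\times\mathbb R
\]
is a smooth function of the five arguments, $\zeta$ and the parameters. With $\alpha=z^*a$, $w=a^*x$, $r=|\alpha|\ph(w)-w$, and the same notation for $a'$, it converges with its derivatives to
\[
\big(r\alpha+r'\alpha'+\ii\zeta s,\ \ r\bar w+r'\bar w'+\ii\zeta\|x\|^2,\ \ |r|^2+|r'|^2\big).
\]
This map has full rank at the center of the bumps. Rotating $\alpha$ and $\alpha'$ moves only $Y_1$, in two independent directions. Changing $\zeta$, or increasing $|\alpha|$ and $w$ equally, moves $Y_2$ in two independent directions and fixes $Y_3$. Increasing $|\alpha|$ moves $Y_3$.

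So $Y$ has a smooth density $\varpi(Y;s,\|x\|)$, supported where $Y$ is bounded and $Y_3\ge1$. Integrating by parts along a smooth right inverse of the differential expresses each first derivative of $\log\varpi$, including those in the parameters, as a conditional expectation of a variable with $L^p$ norm $O(p^2)$.

Given $Y$, the direction of $\Delta^\perp$ is uniform. Hence
\[
\nu(x,x^+)=c_n\|\xi\|^2\,\varpi(Y;s,\|x\|)\,Y_3^{-(n-3)},
\]
and $\|ne^*\Delta\|_p\le C\sqrt p\,\|e\|$ for fixed $e$. In the direction $(D,D+h)$, the derivatives of $Y_1$ and $Y_2$ are $nz^*h$ and $nx^*h+nD^*\Delta$. Also $nY_3$ equals $n^2\|\Delta\|^2$ minus a smooth function of $(Y_1,Y_2,s,\|x\|)$, and $n^2\|\Delta\|^2$ has derivative $2n^2\re h^*\Delta$. This gives the moment bound. Differentiating $\int\nu\,dx^+=1$ gives $\E S=0$.
\end{proof}

\subsection{Sites, blocks and gaps}
Fix a horizon $T$ and one half $\cR$ of the rows. A \emph{site} is a pair of steps $\{2l,2l+1\}$ before $T$ whose two indices lie outside $\cR$ and each occur exactly once before $T$.

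We generate the process as follows. First draw the indices and independent uniform \emph{provisional} rows. Run the algorithm with these rows, but at a site with input $x\in\mathcal U$, declare the site \emph{active} with probability $\Psi_x(a,a')$. At an active site, discard its two rows, and redraw them and the output as in Lemma~\ref{kernel}.

Resampling preserves the conditional law of the two rows, and they are used nowhere else. So the final rows follow the spherical model, and the path is their Kaczmarz path up to unimodular factors that change by at most $1/n$ per step. We keep the notation $x_k$ for it, and Lemma~\ref{path} still applies. The functions that we differentiate will involve only provisional rows and iterates that are not midpoints of sites.

Put $\ell_0=\lceil\fp^{-2}\log^{40}n\rceil$. W.o.p., at least $me^{-2t/K}/4$ rows outside $\cR$ are unused outside any given interval of length $\ell_0$. Apply Chernoff's bound first to the indices in that interval and then to the activations. For small $c_0$ we get, w.o.p.\ on $\{T\le\tau_5\}$,
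\begin{equation}\label{sites}
\text{every interval $I\subset[0,T)$ with $|I|\ge\ell_0$ contains at least $4\fp|I|$ active sites.}
\end{equation}

Cut $[0,T)$ at even times into \emph{blocks} of lengths between $\eta_0n/4$ and $2\eta_0n$, where $\eta_0$ is a small constant. If $T\le\eta_0n$, use one block. Call a block \emph{regular} if the matrix of its distinct provisional rows has singular values in $(\sqrt n/3,3\sqrt n)$. W.o.p.\ they lie in $(\sqrt n/2,2\sqrt n)$ for all blocks. In a regular block, let $\tilde a_j$ be the dual basis in the span of these rows, so that $a_l^*\tilde a_j=1_{l=j}$.

The times at which row $j$ is used in a block cut the block into \emph{gaps} $I=[k',k'')$ of row $j$, the first of which may be empty. Both rows of a site count as used at its first step. For these gaps put $Q_I=\tilde a_ja_j^*$. The block itself counts as one more gap, whose $Q_I$ is the projection orthogonal to all its rows. Then $\sum_{I\ni k}Q_I$ is the identity for each $k$.

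We designate some gaps of length at least $\ell_0$ as \emph{usable}, by a rule depending only on the indices. Let $\mathcal A$ be the event that each usable gap $I$ has at least $\lceil\fp|I|\rceil$ active sites. Let $\pi_I(j)$ start at $0$ and increase by $1/\lceil\fp|I|\rceil$ across each of the first $\lceil\fp|I|\rceil$ active sites in $I$. For other gaps put $\pi_I=0$. Finally, let
\[
\omega_k=1+\sum_{I\ni k\text{ usable}}\operatorname{rank}(Q_I)/|I| .
\]
W.o.p., for all $l\ge\ell_0$ and all $k$ in a block $B$,
\begin{equation}\label{gaps}
\#\{I:|I|\le l\}\le C(1+t)l,\qquad\omega_k\le\frac n{|B|}1_{B\text{ usable}}+C\log\frac{e|B|}{1+\operatorname{d}(k,\partial B)},
\end{equation}
where $\operatorname{d}(k,\partial B)$ is the distance to the nearer end of $B$. For gaps touching an end of a block this is a direct count. For the others, a step repeats one of the preceding $l$ indices with probability at most $l/m$. This gives the first bound. It also shows that at most $Cl^2/m+\log^2n$ such gaps of length at most $l$ contain $k$, and a dyadic sum gives the second bound.

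\subsection{Moving one row}
Let $i\in\cR$. Suppose that, given the indices, the other provisional rows and some function of $a_i$, the row $a_i$ is uniform on a compact manifold $\mathcal M$ on which $y_i$ is constant. We define a motion of $a_i$ and of the path that leaves the residuals unchanged outside active sites.

For a gap $I=[k',k'')$ of row $i$, let $\Delta_I=x_{k''}-x_{k'}$, omitting a term whose endpoint comes from an end of the block. For other gaps let $\Delta_I=0$. For a tangent vector $e$ put
\begin{equation}\label{field}
h_I=\frac1nQ_Ie\sum_{k\in I,\ i_k=i}u_k+(e^*\Delta_I)\tilde a_i,\qquad
D_j=\frac en\sum_{k<j,\ i_k=i}u_k-\sum_I\pi_I(j)h_I .
\end{equation}
Let $\cV[e]$ be the derivative that moves $a_i$ by $e$ and the output $x_j$ of each active site by $D_j$.

\begin{lemma}\label{ibp}
Suppose that $h_I=0$ for all tangent $e$ and all unusable gaps, except possibly gaps ending at $T$. Work where $\mathcal A$ holds, all blocks are regular and all site inputs lie in $\mathcal U$.

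(a) $\cV[e]$ moves $x_j$ by $D_j$ and fixes $w_j,u_j$ outside active sites. Also $D_j=0$ at the ends of blocks, including $T$ if no exception is used, and
\begin{equation}\label{Dbound}
\|D_j\|\le C\sum_{k:\,i_k=i}\big(|u_k|\,\|e\|/n+|e^*x_k|/\sqrt n\big).
\end{equation}

(b) Let $e$ be a Lipschitz tangent field, depending on $a_i$ and the outputs, with compact support in this region. The divergence of $\cV[e]$ with respect to their joint law has mean zero. It equals $\tr(e'\mapsto\cV[e']e)+\mathcal Z(e)$, where the trace is over the tangent space of $\mathcal M$ and
\[
|\mathcal Z(e)|\le\sum_{k:\,i_k=i}\big(|u_k|\,|\Lambda_k^*e|+C\|e\|/\sqrt n\big)+\sum_{I\text{ usable}}|\psi_I|\,|e^*\Delta_I| .
\]

(c) The vectors $\Lambda_k$ and scalars $\psi_I$ do not depend on $e$ and are determined by the end of their block. Given the indices, the provisional rows and the path up to the start of that block, for fixed $e$ and $p\ge2$,
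\begin{equation}\label{scores}
\|\Lambda_k^*e\|_p^2\le\frac{Cp^8}{\fp}\Big(\frac{\|e\|^2}n+\sum_{I\ni k\text{ usable}}\frac{\|Q_Ie\|^2}{|I|}\Big),\qquad\|\psi_I\|_p^2\le\frac{Cp^8n}{\fp|I|}.
\end{equation}
Moreover $\|\Lambda_k\|^2\le C\omega_k/\fp$ w.o.p.
\end{lemma}
\begin{proof}
(a) Suppose row $l$ is used at time $j$. Summing \eqref{field} over its earlier gaps gives $a_l^*D_j=-1_{l=i}\,e^*x_j$. So $a_l^*x_j$ has derivative zero, and the first claim follows by induction on $j$. The weights $\Psi$ are fixed for the same reason. At the end of a block, the $Q_I$ sum to the identity and the $\Delta_I$ telescope, so $D_j=0$. In a regular block $\|\sum_{I\ni k}\pi_I(j)Q_I\|\le C$ and $\|\tilde a_i\|\le C/\sqrt n$, which gives \eqref{Dbound}.

(b) For each pattern of active sites, the density of $a_i$ and the outputs is the product of $1-\Psi$ over inactive sites and $\Psi\nu$ over active sites. The divergence theorem gives mean zero. By (a), the logarithmic derivative of this density is $\mathcal S(D)$, the sum over active sites of the variables $S$ of Lemma~\ref{kernel} in the directions $(D_{2l},D_{2l+2})$.

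Within a block, put $D^{k,e}_j=1_{j>k}e-\sum_{I\ni k}\pi_I(j)Q_Ie$. Then
\[
D=\frac1n\sum_{k:\,i_k=i}D^{k,u_ke}-\sum_I(e^*\Delta_I)\pi_I\tilde a_i .
\]
Define $\Lambda_k$ and $\psi_I$, summing over the sites of that block only, by
\[
\mathcal S(D^{k,e}/n)=\re\Lambda_k^*e,\qquad\mathcal S(\beta\pi_I\tilde a_i)=\re\bar\psi_I\beta\quad(\beta\in\C).
\]
We set them to zero in irregular blocks.

It remains to differentiate each coefficient of $D$ along the constant field that it multiplies. The dependence of $e$ on the variables gives the trace. The field $D^{k,e}$ does not change $w_k$, so $u_k$ contributes nothing. The field $\pi_I\tilde a_i$ fixes $x_{k'}$ and moves $x_{k''}$ by $\tilde a_i$, so $e^*\Delta_I$ contributes at most $2|e^*\tilde a_i|$.

(c) These sums are martingales in the sites, because the displacement at a site is known once the site is declared active. Burkholder's inequality and Lemma~\ref{kernel} give \eqref{scores}. Summing over an orthonormal basis shows that $\Lambda_k$ has total conditional variance at most $C\omega_k/\fp$.

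One site contributes a vector with $L^p$ norm at most $Cp^3(\omega_k/(\fp^2\ell_0))^{1/2}$. A usable gap that contains both $k$ and site $l$ has length at least $\max(\ell_0,|2l-k|)$. So the variance of that contribution in any unit direction is at most $C(\fp\max(\ell_0,|2l-k|))^{-2}$. After truncating the increments, \eqref{hilb} applies with $\varsigma=C(\omega_k/(\fp^2\ell_0))^{1/2}\log^7n$ and gives the last claim.
\end{proof}

In both applications we multiply the field by $1_{\mathcal A}$ and by Lipschitz cutoffs that enforce regularity of the blocks and $1/(3R)<\|x_k\|<3R$. Where we use them, these factors are locally equal to $1$ w.o.p. On their support all integrands have moments bounded by powers of $n$, uniformly in $\epsilon$, since $\ph$ is never differentiated. So we omit these factors and the exceptional events from the calculations, at a cost $O(n^{-A})$ for every $A$.

\section{Proof of Lemma~\ref{mom}}
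Let $i=i_T$, and let $k_1<\dots<k_d=T$ be the times at which this row is used. Let $l_1=k_1+1$ and $l_j=k_j-k_{j-1}$ for $j\ge2$. Let $\tau'$ be the first time at which $\max_j|a_j^*x_k|>n^{0.01}$. Put
\[
A_j=C\fp^{-1/2}\log\frac{ed(T+1)^2}{l_jl_{j+1}},\qquad\Sigma=\sum_{j<d}A_j|u_{k_j}|,\qquad X_T=1_{T\le\tau',\,T<\tau_3}(|w_T|-\Sigma)_+ .
\]
We first prove
\begin{equation}\label{XT}
\|X_T\|_p\le C_pL^C .
\end{equation}

\emph{Choice of the gaps.} Use horizon $T+1$ and the half $\cR$ containing $i$. Ignore $u_T$ in \eqref{field}, since it affects only $x_{T+1}$. Choose the interior ends of the blocks at distance at least $cn/d$ from all $k_j$. Declare a gap of row $i$ usable if its length is at least $n^{0.1}$, and any other gap usable if its length is at least $n^{0.2}$. Treat the sites in unusable gaps of row $i$ as ordinary steps. This removes at most $n^{0.11}$ steps, so $\mathcal A$ still holds w.o.p.\ by \eqref{sites}.

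Call a provisional row other than $a_i$ \emph{near} if it is used within $2n^{0.2}$ steps of some $k_j$. Let $P$ project onto the span of $z$, $x_0$ and the near rows. Given $Pa_i$, the vector $a^\perp=P^\perp a_i$ is uniform on a sphere, and this defines $\mathcal M$.

We check the hypothesis of Lemma~\ref{ibp}. An unusable gap of another row that contains some $k_j$ belongs to a near row, so $Q_Ie=0$. For an unusable gap between two uses of row $i$, all intermediate rows are near, so
\[
h_I=n^{-1}u_{k'}(a_i^*e+e^*a_i)\tilde a_i=0 .
\]
If $[0,k_1)$ is an unusable gap of row $i$, then $e^*x_{k_1}=0$. Every other unusable gap with $h_I\ne0$ ends at the horizon.

\emph{The field.} Let $\chi$ be a Lipschitz cutoff of $\max_{k\le T}|s_k|$ that falls from $1$ to $0$ between $3s_*$ and $4s_*$, times such a cutoff of $\max_{k<T}|w_k|$ between $n^{0.01}$ and $2n^{0.01}$. The second maximum omits active sites, so $\cV$ fixes it. Put
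\[
W=(a^\perp)^*x_T,\qquad H=\chi\,(|W|-\Sigma)_+,\qquad f=\chi H^{p-1}\overline W/|W|,
\]
and let $e=fP^\perp x_T-\re(fW)\,a^\perp/\|a^\perp\|^2$. Its divergence has four parts.
\begin{itemize}
\item With $f$ and $x_T$ frozen, the trace is $-\dim\mathcal M\cdot fW/\|a^\perp\|^2\le-|f||W|$.
\item For a unit tangent $e'$, \eqref{Dbound} gives $|\cV[e']W|+|\cV[e']\chi|\le Cd$, and $\Sigma$ is fixed. So differentiating $f$ contributes at most $C_pd(H^{p-2}+H^{p-1})$.
\item The map $e'\mapsto D_T$ is an operator of norm at most $Cn^{-1}\sum_{j<d}|u_{k_j}|$, plus $O(d)$ operators of real rank at most two and norm $O(n^{-1/2})$. So differentiating $x_T$ contributes at most $C|f|(\sum_{j<d}|u_{k_j}|+d)$.
\item To bound $\mathcal Z(e)$, note that $\|e\|\le|f|\,\|x_T-x_0\|$. Lemma~\ref{path}(b), \eqref{gaps} and Lemma~\ref{ibp}(c) give $|\Lambda_{k_j}^*e|\le|f|A_j/2$. For a usable gap of row $i$ we have $|e^*\Delta_I|\le C|f|\sqrt{d|I|/n}$. If $I$ touches an interior end of a block, this follows from $|I|\ge cn/d$. Otherwise it follows from Lemma~\ref{path}(b) and $e^*x_0=0$.
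\end{itemize}
The terms proportional to the $|u_{k_j}|$ total at most $|f|\Sigma$, and $|f|(|W|-\Sigma)=H^p$. Therefore
\[
\E H^p\le C_p\,\E\Big[H^{p-1}d\Big(1+\sum_I\sqrt{|I|/n}\,|\psi_I|\Big)+H^{p-2}d\Big],
\]
where the sum is over the usable gaps of row $i$. By \eqref{scores}, $\|d\|_p\le C_p(1+t)$ and H\"older's inequality, $\|H\|_p\le C_pL^C$.

It remains to bound $w_T-W=a_i^*Px_T$. The component of $a_i$ in the span of $z,x_0$ has bounded moments, and the rest of $Pa_i$ has norm at most $n^{0.11}$ w.o.p. If $T\le\tau'$, every near row has $|a_j^*x_T|\le2n^{0.01}$ w.o.p. This includes discarded rows: given the input of their active site, they are independent of the later path and have bounded density relative to the uniform law. By near-orthogonality, the corresponding part of $Px_T$ has norm at most $n^{-0.3}$. This proves \eqref{XT}.

\emph{Iteration.} Since $|u_k|\le y_{i_k}+|w_k|$, and $A_j$ increases with $T$ and $d$, on $\{T\le\tau',\,T<\tau_3\}$ we have
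\[
|w_T|\le\Big(y_i+\max_{j\le d}X_{k_j}\Big)\prod_{j<d}(1+A_j).
\]
The first factor has $L^p$ norm at most $C_pL^C$, because $\E\sum_jX_{k_j}^p=\E X_T^p+m^{-1}\sum_{k<T}\E X_k^p$.

The $p$th power of the product is at most $L^{C_pd}\,d^{d/8}\prod_{j\le d}((T+1)/l_j)^{1/4}$. Each sequence $(l_1,\dots,l_d)$ has probability at most $m^{1-d}$. Comparison with the coefficients of $(1-x)^{-3d/4}$ gives, for $d\ge2$,
\[
\sum_{l_1+\dots+l_d=T+1}\ \prod_jl_j^{-1/4}\le C^d(T+1)^{3d/4-1}/\Gamma(3d/4).
\]
So the product has $p$th moment at most $\sum_dL^{C_pd}d^{d/8}/\Gamma(3d/4)\le\exp(L^{C_p'})$. This proves the lemma with the additional indicator $1_{T\le\tau'}$.

To remove the indicator, apply what we have proved with exponent $p'=100(p+6)$, and call the bound $\Theta$. If $\Theta>n$, the trivial bound $\E1_{T<\tau_3}|w_T|^p\le C_pn^{p/2}$ is enough. If $\Theta\le n$, Markov's inequality and a union bound over rows and times give $\mathbb P(\tau'<T<\tau_3)\le mT\Theta n^{-p'/100}\le n^{-p}$. This event then contributes $O(1)$.\qed

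\section{Proof of Lemma~\ref{drift}}\label{sec:drift}
By \eqref{lln} we may assume $\sigma\le1$. It suffices to treat each half $\cR$ separately, with $E_T$ replaced by
\[
E=\av_\cR\alpha_ir_i(x_T)-z^*\bar g(x_T).
\]
We construct a vector $v\perp z$ of norm $O(\sigma)$ such that $z-v$ is nearly orthogonal to the whole path. Moving a row along $z-v$ then rotates $\alpha_i$ with little effect on the algorithm.

\subsection{Interpolating the correlation}
Divide $[0,T)$ into \emph{cells} $\gamma=1,\dots,J$ of length $\ell=2\lfloor n^{0.99}\rfloor$ and a shorter remainder. Thus $J\le n^{0.01+o(1)}$. Take the blocks to be unions of cells, with the remainder in the last block.

For a cell $\gamma$, let $X$ be the iterate at the start of its block, and put
\[
\varphi_i^\gamma=-\frac{a_i^*X}{|a_i^*X|}\min\big(1,(|a_i^*X|-y_i)_+\big).
\]
This is bounded by $1$ and is $1$-Lipschitz in $a_i^*X$. For $i\in\cR$, let $\mu_i^\gamma$ be $\varphi_i^\gamma$ times the difference between the number of uses of row $i$ in $\gamma$ and the average of that number over $\cR$. Define
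\[
M_0=\frac{\xi_0}{\|\xi_0\|},\qquad M_\gamma=\frac1{\sqrt{n\ell}}\sum_{i\in\cR}\mu_i^\gamma b_i,\qquad v_{\mathbf c}=\sum_{\gamma=0}^Jc_\gamma M_\gamma\quad(\mathbf c\in\C^{J+1}).
\]
For $\gamma\ge1$, $M_\gamma$ is the sum over $k\in\gamma$ of the martingale differences
\[
U_k=(n\ell)^{-1/2}1_{i_k\in\cR}\big(\varphi^\gamma_{i_k}b_{i_k}-\av_\cR\varphi_i^\gamma b_i\big).
\]
They remain martingale differences if the provisional rows, and all occurrences of indices outside $\cR$, are revealed in advance. In either filtration, for a vector $e$ determined before step $k$, w.o.p.
\begin{equation}\label{orth}
\Big|e^*\sum_{k\le j<k',\ j\in\gamma}U_j\Big|\le n^{o(1)}\ell^{-1/2}\|e\|\qquad\text{for all }k'.
\end{equation}

\begin{lemma}\label{regress}
Fix $H\ge0$. W.o.p.\ on $\{T<\tau_5\}$, the following hold for the original path.

(a) For all $\mathbf c$ we have $\|v_{\mathbf c}\|\le C\|\mathbf c\|$, $\max_i|b_i^*v_{\mathbf c}|\le n^{0.02}\|\mathbf c\|$, and
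\[
\av_\cR y_i^41_{y_i>H}|b_i^*v_{\mathbf c}|^2\le C(e^{-H}+o(1))\|\mathbf c\|^2,\qquad\sum_{i\in\cR}y_i^4\Big|\sum_{\gamma\ge1}c_\gamma\mu_i^\gamma\Big|^2\le C\ell\|\mathbf c\|^2 .
\]

(b) For every sequence $\tilde s$ there is $\mathbf c$ with $\|\mathbf c\|\le C[\tilde s]_T$ and $\max_{k\le T}|v_{\mathbf c}^*x_k-\tilde s_k|\le C\sqrt{\ell/n}\,[\tilde s]_T$.
\end{lemma}
\begin{proof}
(a) Let $\mathbf B=\av_\cR y_i^41_{y_i>H}b_ib_i^*$. W.o.p.\ $\|\mathbf B\|\le n^{o(1)}$, and both $\tr\mathbf B/n$ and $M_0^*\mathbf BM_0$ are at most $Ce^{-H}$. Consider $\ell^{-1/2}\sum_i\mu_i^\gamma q_i$, where $q_i$ is one of $b_i/\sqrt n$, $\mathbf B^{1/2}b_i/\sqrt n$, or $y_i^2$ times the $i$th coordinate vector of $\C^m$.

In each case $\|q_i\|\le n^{o(1)}$ and $\|\av_\cR q_iq_i^*\|\le n^{o(1)-1}$. By \eqref{hilb} and polarization, the Gram matrix of these $J$ vectors has off-diagonal entries $O(n^{-0.49})$ and diagonal entries at most $\av_\cR\|q_i\|^2+o(1)$. This gives the three quadratic bounds. The bound on $b_i^*v_{\mathbf c}$ follows from \eqref{orth}.

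(b) Let $M_{\gamma,j}$ be the part of $M_\gamma$ accumulated before step $j$, with $M_{0,j}=M_0$. Apply the discrete product rule to $M_{\gamma,k}^*x_k$. By \eqref{orth}, $|a_i^*M_{\gamma,j}|\le n^{o(1)}\sqrt{n/\ell}$ for all rows. So the martingale terms have increments at most $n^{o(1)}\ell^{-1/2}$ and total variance at most $n^{o(1)}/\ell$. Using \eqref{orth} again for the part of $M_\gamma$ after time $k$,
\[
M_\gamma^*x_k=1_{\gamma=0}\|\xi_0\|+\sum_{j<k}\Big(\frac{1_{j\in\gamma}\Gamma_j}{\sqrt{n\ell}}+\frac{M_{\gamma,j}^*g(x_j)}n\Big)+O(n^{-0.49}),
\]
where $\Gamma_j=m^{-1}\sum_{i\in\cR}\overline{\varphi_i^\gamma}\,r_i(x_j)+o(1)$.

The definition of $\varphi$ gives $\re\overline{\varphi_i^\gamma}r_i(x_j)\ge|\varphi_i^\gamma|^2-|a_i^*(x_j-X)|$. The law of large numbers gives $\av_\cR|\varphi_i^\gamma|^2\ge c$. By Lemma~\ref{path}(b), $\re\Gamma_j\ge c$ if $\eta_0$ is small.

Drop the error $O(n^{-0.49})$, and choose $\mathbf c$ so that the resulting expression for $v_{\mathbf c}^*x_k$ equals $\tilde s_k$ at $k=0$ and at the ends of the cells. This system is triangular, and its diagonal entries have modulus at least $c\sqrt{\ell/n}$.

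For a cell $\gamma=[k',k'')$ let $v=\sum_{\gamma'<\gamma}c_{\gamma'}M_{\gamma'}$. On this cell $v^*x_j=\tilde s_{k'}+o(1)\|\mathbf c_{<\gamma}\|$. Since $v\perp z$, \eqref{lln} and \eqref{gbar} give $|v^*g(x_j)|\le C|v^*x_j|+o(1)\|v\|$. Hence
\[
|c_\gamma|^2\le C\frac n\ell|\tilde s_{k''}-\tilde s_{k'}|^2+C\frac\ell n|\tilde s_{k'}|^2+o(1)\frac\ell n\|\mathbf c_{<\gamma}\|^2 .
\]
Gronwall's inequality gives $\|\mathbf c\|\le C[\tilde s]_T$. Within a cell or the remainder, both $\tilde s_k$ and $v_{\mathbf c}^*x_k$ vary by at most $C\sqrt{\ell/n}\,[\tilde s]_T$.
\end{proof}

\subsection{The vector field}
We now use the process of Section~\ref{sec:ibp}, with all gaps of length at least $\ell_0$ usable. Put $\sigma'=n^{-0.004}\sigma$. Let $\theta_k=\rho+\sigma'$ for $k<T$, and $\theta_T=\sigma'$. Let $\mathbf c$ minimize
\[
\frac{\|\mathbf c\|^2}{\sigma^2}+\Big(\sum_k\Big|\frac{(z-v_{\mathbf c})^*x_k}{\theta_k}\Big|^{p_0}\Big)^{2/p_0},\qquad p_0=\lceil\log n\rceil,
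\]
where $k\le T$ runs over times that are not midpoints of sites. Call the minimum $\mathcal J$. The $\ell^{p_0}$ norm here is within a constant factor of the maximum norm. The artificial phases do not affect $\mathcal J$, since they only multiply each $x_k$ and $M_\gamma$ by a unimodular number. So Lemma~\ref{regress}(b) gives $\mathcal J\le C_3$ w.o.p.\ on $\mathcal G(T,\rho,\sigma)$.

Let $\chi$ be the tenth power of a product of two Lipschitz cutoffs, one of $\mathcal J$ between $C_3$ and $2C_3$, and one of $\max_k|s_k|$ between $s_*$ and $2s_*$. Put
\[
H=\chi\,(|E|-\varepsilon_n\sigma)_+,\qquad f=\chi H\,E/|E| .
\]
We must bound $\|H\|_2$. All estimates below are on the support of $\chi$, where $T<\tau_3$ and $\|\mathbf c\|\le C\sigma$.

Let $v=v_{\mathbf c}+c'\xi_T$, with $c'$ chosen so that $(z-v)^*x_T=0$. Then $|c'|\le C\sigma'$. Let $b_i^\perp$ be the part of $b_i$ orthogonal to $\xi_T$. By Lemma~\ref{path}(a), $\|b_i^\perp\|^2=(1+o(1))n$ w.o.p., and we add the requirement $\|b_i^\perp\|^2>n/2$ for $i\in\cR$ to the omitted cutoffs. Define
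\[
e_i=\ii\alpha_i(z-v)+\frac{\re(\ii\alpha_ib_i^*v)}{\|b_i^\perp\|^2}\,b_i^\perp,\qquad\cV_i=\cV[e_i].
\]
The vector $e_i$ is tangent to the manifold on which $\|a_i\|$ and $y_i$ are fixed. By Lemma~\ref{regress}(a),
\begin{equation}\label{ei}
z^*e_i=\ii\alpha_i,\qquad e_i^*x_T=0,\qquad\|e_i-\ii\alpha_i(z-v_{\mathbf c})\|\le Cy_i\sigma',\qquad|e_i^*x_k|\le Cy_i(\rho+\sigma').
\end{equation}

Call a row of $\cR$ \emph{bad} if it is used in, or at an endpoint of, an unusable gap. By \eqref{gaps} there are at most $C(1+t)\ell_0^2$ bad rows. For any other row of $\cR$, Lemma~\ref{ibp} applies without exceptions. So $\cV_i$ fixes $x_T$ and the iterates at the starts of the blocks. By \eqref{ei} it also fixes $r_j:=r_j(x_T)$ for every $j\in\cR$, and $\cV_i\alpha_i=\ii\alpha_i$.

Apply Lemma~\ref{ibp}(b) to the field $\im(\bar f\alpha_ir_i)\,e_i$ and average over $i$. Writing $\av'$ for the sum over the rows of $\cR$ that are not bad, divided by $|\cR|$, we get
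\begin{equation}\label{stein}
\E\,\re\big[\bar f\,\av'\alpha_ir_i(1-\ii\dv\cV_i)\big]=-\E\,\av'\im\big(\overline{\cV_if}\,\alpha_ir_i\big).
\end{equation}

\subsection{Estimating the terms}
For a use $k$ of a row of $\cR$ that is not bad, let $\psi_k$ be the sum of $|\psi_I|$ over the two adjacent gaps of that row. Put
\[
Y_k=|u_k||\Lambda_k^*z|+\rho\,\psi_k+\frac{1+|u_k|}{\sqrt n},\qquad
\mathcal Y=\frac1m\sum_ky_{i_k}^2|r_{i_k}|Y_k+\frac1m\sum_{i\text{ bad}}y_i|r_i|+\frac1n ,
\]
where $k$ runs over these uses. We show that w.o.p.
\begin{equation}\label{goal}
\av'\alpha_ir_i(1-\ii\dv\cV_i)=E+o(1)\sigma+O(\mathcal Y).
\end{equation}

\emph{The main term.} With $v$ and $x_T$ frozen, the rotation of $\alpha_i$ has divergence zero. The field $b_i^\perp/\|b_i^\perp\|^2$ has divergence $(2n-6)/\|b_i^\perp\|^2$. So this part of the trace is
\[
-(2+o(1))\im(\alpha_ib_i^*v)+O(y_i\sigma/\sqrt n).
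\]
For a Gaussian row $a=\alpha z+b$, the maps $a\mapsto a+(e^{\ii\phi}-1)\alpha(z-v)$ preserve Lebesgue measure, $|\alpha|$ and $a^*x_T$. Differentiating at $\phi=0$, with $x_T$ and $v$ fixed, gives
\[
z^*\bar g(x_T)=\E_a[\alpha r]=-2\ii\,\E_a[\alpha r\im(\alpha b^*v)].
\]
The last expectation differs from the corresponding average over $\cR$ by $o(1)\sigma$. To see this, truncate $y_i$ at a fixed level, apply the law of large numbers to $z$, $x_T$ and $v/\sigma$, and then let the level grow. The tail is controlled by Cauchy--Schwarz and Lemma~\ref{regress}(a), and the part coming from $c'\xi_T$ is $O(\sigma'\log^2n)$. The same bounds give $\av_\cR y_i^2|r_i||b_i^*v|\le C\sigma$. Bad rows contribute only $n^{o(1)}\sigma'$ to this average, since $|b_i^*v|\le C\sqrt n\,\sigma'$. This accounts for $E$ in \eqref{goal}.

\emph{The dependence of $v$ on the row.} Let a dot denote $\cV[e']$ for a unit tangent vector $e'$. For $\gamma\ge1$,
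\begin{equation}\label{dM}
\dot M_\gamma=(n\ell)^{-1/2}\big(\mu_i^\gamma\dot b_i+\dot\mu_i^\gamma b_i\big),\qquad|\mu_i^\gamma|\le n^{o(1)},\qquad|\dot\mu_i^\gamma|\le n^{o(1)}|e'^*X| .
\end{equation}
The first term contributes at most $Cy_i\sqrt{n/\ell}\,|\sum_\gamma c_\gamma\mu_i^\gamma|$ to the trace. By Cauchy--Schwarz and Lemma~\ref{regress}(a), its contribution to \eqref{goal} is $O(\sigma/\sqrt K)$.

The other parts of $\dot v$ have total rank $O(J+1)$. By rotation invariance, $|z^*\tilde a_i|\le n^{o(1)-1}$ w.o.p. So \eqref{field} gives
\[
\max_k|\dot s_k|\le n^{o(1)-1}\sum_{k:\,i_k=i}(1+|u_k|).
\]
By \eqref{Dbound} and \eqref{dM}, the vector $(M_\gamma^*x_k)_\gamma$ has derivative of norm at most $n^{-0.48}$. The objective defining $\mathbf c$ is strongly convex in $\mathbf c/\sigma$, and the gradient of the squared $\ell^{p_0}$ norm is $O(p_0)$-Lipschitz into the dual norm. The optimality condition therefore gives
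\[
\|\dot{\mathbf c}\|+|\dot c'|\le n^{0.009}\big(\max_k|\dot s_k|+n^{-0.48}\sigma\big).
\]
These parts add at most $y_i\big(n^{-0.4}\sigma+n^{-0.9}\sum_{k:\,i_k=i}(1+|u_k|)\big)$ to the trace, which is within the error of \eqref{goal}.

\emph{The term $\mathcal Z(e_i)$.} W.o.p., $|\Lambda_k^*M_\gamma|\le n^{o(1)}\sqrt{\omega_k/\ell}$ for all $k$ and $\gamma$. If $\gamma$ lies in a later block than $k$, this is \eqref{orth} with $e=\Lambda_k$. Otherwise $M_\gamma$ is a fixed vector under the conditioning of Lemma~\ref{ibp}(c), and we use \eqref{scores} together with $|a_j^*M_\gamma|\le n^{o(1)}\sqrt{n/\ell}$. By \eqref{ei},
\[
|\mathcal Z(e_i)|\le Cy_i\sum_{k:\,i_k=i}\Big(Y_k+n^{o(1)}\sigma'\big(|u_k|\sqrt{\omega_k}+\psi_k\big)\Big).
\]
W.o.p., each of
\[
\frac1m\sum_k|r_{i_k}|^2,\qquad\frac1m\sum_k\psi_k^2,\qquad\frac1m\sum_k|u_k|^2\omega_k
\]
is at most $n^{o(1)}$. The second bound follows from \eqref{gaps} and \eqref{scores}. The third follows from \eqref{gaps}, with Lemma~\ref{path}(c) for $t\ge1$ and Lemma~\ref{mom} for $t\le1$. By Cauchy--Schwarz, the terms containing $\sigma'$ contribute $n^{o(1)}\sigma'=o(1)\sigma$. This proves \eqref{goal}.

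\emph{The right side of \eqref{stein}.} We have $\cV_iE=\ii\alpha_ir_i/|\cR|$ and
\[
|\cV_if|\le\chi^2|\cV_iE|+2H|\cV_i\chi| .
\]
To differentiate the minimum $\mathcal J$ we may freeze $\mathbf c$. Using $D_T=0$, \eqref{Dbound}, \eqref{ei} and \eqref{dM}, and dividing by $\theta_k$, we obtain
\[
|\cV_i\chi|\le C\chi^{0.9}y_i\Big(n^{-1/2}\sum_{k:\,i_k=i}(1+|u_k|)+n^{-0.4}\sigma\Big).
\]
For the last term we use $\chi^{0.9}\le n^{0.1}\chi+n^{-0.9}$.

Now $\re\bar fE=H^2+\varepsilon_n\sigma\chi H$. So \eqref{stein}, \eqref{goal} and \eqref{var} yield
\[
\E H^2+\varepsilon_n\sigma\,\E\chi H\le o(1)\sigma\,\E\chi H+C\,\E H\mathcal Y+L^C/m .
\]
The $o(1)$ here does not depend on $\varepsilon_n$. Choosing $\varepsilon_n$ at least as large, we get
\begin{equation}\label{final}
\|H\|_2\le C\|1_{T<\tau_3}\mathcal Y\|_2+L^Cm^{-1/2}.
\end{equation}

\emph{The size of $\mathcal Y$.} All norms below include the indicator $1_{T<\tau_3}$. Let $q=2+\vartheta/2$ with $\vartheta$ as in \eqref{interp}, let $q'<2$ be its conjugate exponent, and let $d_i$ count the uses of row $i$. The first sum in $\mathcal Y$ is at most
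\[
K^{-1/2}\big(\av d_iy_i^{2q}|r_i|^q\big)^{1/q}\Big(\frac1n\sum_kY_k^{q'}\Big)^{1/q'} .
\]
The middle factor has $L^4$ norm at most $L^C$, by \eqref{interp} and the bounds $\|d_i\|_p\le C(p+t)$ and $\|y_i^2\|_p\le Cp$.

We bound the last factor term by term. Given the indices, \eqref{scores} and Minkowski's inequality give $\|\Lambda_k^*z\|_p\le Cp^5\sqrt{\omega_k/(\fp n)}$. By \eqref{gaps}, $|\sqrt\omega|_p\le Cp(1+t^{-1/2})$. With \eqref{interp} and H\"older's inequality,
\[
\Big\|\Big(\frac1n\sum_k|u_k|^2|\Lambda_k^*z|^2\Big)^{1/2}\Big\|_4\le L^Cn^{-1/2}.
\]
For $\psi_k$, use \eqref{scores} and the following consequence of \eqref{gaps}:
\[
\frac1n\sum_{I\text{ usable}}(n/|I|)^{q'/2}\le\frac{C(1+t)}{2-q'}\le L^C .
\]
The third term of $Y_k$ is covered by Lemma~\ref{path}(c). Thus the last factor has $L^4$ norm at most $L^C\rho$.

Finally, by H\"older's inequality and \eqref{interp}, the sum over bad rows has $L^2$ norm at most
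\[
L^C\big(C(1+t)\ell_0^2/m\big)^{1/q'}\le L^Cm^{-1/2}\,m^{-c\vartheta}\log^{80}n\le L^{C'}m^{-1/2},
\]
since $m^{-c\vartheta}\log^{80}m\le(C/\vartheta)^{80}$. As $m^{-1/2}\le K^{-1/2}\rho$, \eqref{final} gives $\|H\|_2\le(K^{-1/2}+n^{-1/2})L^C\rho$. Enlarging $\varepsilon_n$ to at least $K^{-1/2}+n^{-1/2}$ proves the lemma.\qed

\section{Discussion}
\subsection{Comparison with existing analyses}
The conditions in \cite{TV1,ZY,HW} control one step uniformly over a neighborhood of $z$. Condition $(D_\varepsilon)$ plays the same role over the whole space, and it is enough once the correlation is a positive constant. It says nothing at correlation $n^{-1/2}$. In \cite{TV2} this range is accessible because fresh measurements make $(\|x_k\|^2,s_k)$ a Markov chain. Lemma~\ref{drift} replaces that property for reused measurements. Its proof never differentiates the complex phase $w/|w|$, whose derivative is not square integrable under a Gaussian law.

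\subsection{Initialization}
Theorem~\ref{main}(a) needs only the order of magnitude of $\|z\|$, and one additional measurement supplies it. If $(a_0,y_0)$ is not used in the iteration, then $x_0=y_0a_0/\sqrt n$ has norm between $\|z\|/R$ and $R\|z\|$ with probability $1-O(R^{-2})$. For a start with $|z^*x_0|=O(n^{-1/2})$, the two bounds in the theorem locate the onset of convergence at $(\frac4{3\pi-8}+o(1))\,n\log n\approx2.81\,n\log n$ iterations as $n,m/n\to\infty$.

\subsection{What remains open}
The ratio $m/n$ in Theorem~\ref{main}(a) depends on the failure probability $\delta$, and we have not made this dependence explicit. For an uninformative start in the unitary model, or one that depends on the data, we prove convergence but not the $O(n\log n)$ bound. The obstacle in the unitary model is that a row used once cannot be resampled independently of the other rows of its basis.

\section{Summary}
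With a number of measurements proportional to the dimension, the randomized Kaczmarz method solves complex phase retrieval without an initialization step. It converges almost surely from every nonzero start in the spherical and unitary models. In the spherical model, a start independent of the data costs only $O(n\log n)$ additional iterations, and the leading constant is determined.

\end{document}
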